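# Role Negotiation with Commitments Converges for Two Learners but Not for Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning agents that meet without prior coordination have not been told who leads and who follows. Loftin et al. proposed that agents learn these roles from their own payoffs. They asked in which games the roles converge, and whether average payoffs converge when the roles do not. We study both questions in smooth games where learning under fixed roles is globally stable.

With two players and generic payoffs, negotiation converges almost surely to roles that neither player wishes to change. A hierarchy forms exactly when some Stackelberg equilibrium is better for both players than the Nash equilibrium. For $N$ players, we show that the payoffs attached to roles obey two elementary constraints and, apart from ties, no others. Negotiation among $N$ players therefore contains every two-action game of $N-1$ players. In particular, there is a three-player quadratic game in which, almost surely, neither roles nor average payoffs converge. These results rest on a limit theorem for any number of learners that probe one another on different schedules.

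## 1 Introduction

The outcome of multi-agent learning depends on who adapts to whom. An agent that holds its strategy fixed while its partner adapts can learn the partner's response and act as a Stackelberg leader. Most analyses assign this role in advance. In ad hoc interaction there is nobody to assign it, and the agents may disagree about who should have it, a difficulty already studied by Başar [3].

Loftin et al. [12] introduced Hi-C, an uncoupled update with which a leader learns a differential Stackelberg equilibrium by committing to perturbed strategies. They also proposed a symmetric negotiation in which each agent tries both roles and moves toward the one that pays more. They left two questions open. In which games does negotiation converge to fixed roles? Must average payoffs converge even if the roles do not?

Our main contribution is to show that, in stable games, the answers turn on the number of players.

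- **Two players settle their roles** (Theorem 4.7). Barring ties, the limit is almost surely a pure equilibrium of the timing game of Hamilton and Slutsky [10], and average payoffs converge. Their prediction of who moves first is thus reached by agents who never see each other's payoffs.
- **Three players need not** (Theorems 4.8 and 4.10). We characterize the payoff tables that roles can generate. Stable roles may not exist, deciding whether they do is NP-hard, and average payoffs can oscillate forever.

Negotiating agents will sometimes try to lead at the same time, and they have no reason to share a commitment schedule. We therefore first determine the limit of any number of Hi-C and gradient learners with different power-law schedules (Theorem 3.4). This theorem also locates the transition from Nash to Stackelberg play, and reveals a continuum of partial leadership between the two.

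## 2 Background

There are $N\ge2$ players. Player $i$ chooses $x_i\in\mathbb R^{d_i}$ and receives $f_i(x)$, where $x\in\mathbb R^d$ is the joint strategy and $f_i\in C^\infty$. We write $\nabla_i$ for the gradient in $x_i$ and $[N]$ for the set of players. Maps converge *smoothly* if they converge with all derivatives, uniformly on bounded sets. A matrix is *Hurwitz* if all its eigenvalues have negative real part.

### 2.1 Nash and Stackelberg Equilibria

A game is *strongly monotone* if, for some $\mu>0$ and all $x,x'$,
$$\sum_i\langle\nabla_if_i(x)-\nabla_if_i(x'),\,x_i-x_i'\rangle\le-\mu|x-x'|^2 .$$
In such a game, once a set $S$ of leaders has chosen $x_S$, the other players have a unique Nash equilibrium $r_S(x_S)$. The *leaders' game* has payoffs $f_i(x_S,r_S(x_S))$ for $i\in S$. An equilibrium of that game, together with the response to it, is a *Stackelberg equilibrium with leaders $S$*. Both $S=\emptyset$ and $S=[N]$ give the Nash equilibrium.

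### 2.2 Learning with Commitments

A *Hi-C learner* [12] divides the stages into intervals $t_n\le t<t_{n+1}$ of lengths $k_n$, and keeps a mean strategy $x_i$. For interval $n$ it draws $\Delta_n$ uniformly from $\{-1,1\}^{d_i}$ and plays $x_i+\delta_n\Delta_n$ throughout. It then applies Spall's one-measurement update [16],
$$x_i\leftarrow x_i+\frac{\alpha_n}{\delta_n}\,\big(f_i(\tilde x)+\omega_n\big)\Delta_n,$$
where $\tilde x$ is the joint strategy played in the last stage of the interval.

A *gradient learner* has $k_n=1$, plays $x_i$, and uses $x_i\leftarrow x_i+\alpha_n(\nabla_if_i(\tilde x)+\omega_n)$. All signs and noise terms are independent. The noise is centered and uniformly sub-Gaussian.

Let $k_i(t),\alpha_i(t),\delta_i(t)$ be the values player $i$ uses at stage $t$. Its *relaxation time* is $\tau_i(t)=k_i(t)/\alpha_i(t)$.

**Assumption 2.1.** Each schedule is asymptotic to a positive constant times a power of $t$, with $\alpha_i\to0$ and $\tau_i=o(t)$. For Hi-C learners, $\delta_i\to0$ and $\alpha_i/\delta_i^2\to0$.

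This assumption is in force throughout. It allows $k_n=\lceil n^c\rceil$, $\alpha_n=n^{-a}$ and $\delta_n=n^{-b}$ whenever $c\ge0$ and $0<2b<a<1$. It imposes no relation between different players. We compare their schedules through
$$\lambda_{ij}=\lim_{t\to\infty}\frac{k_i(t)}{\tau_j(t)}\in[0,\infty].$$
Since $(k_i/\tau_j)(k_j/\tau_i)=\alpha_i\alpha_j\to0$, at most one of $\lambda_{ij}$ and $\lambda_{ji}$ is positive.

### 2.3 Limitations of Tracking Arguments

The analysis in [12] requires the follower to come within $o(\delta_n)$ of its best response. This can fail when the partner is noisy, slow, or probing as well. What drives a Hi-C update is the derivative of the others' behavior with respect to the perturbation. We will control such derivatives directly.

## 3 Simultaneous Learning with Commitments

Let $x(t)$ be the joint mean strategy at stage $t$. Once all signs and noise terms are fixed, $x(t)=\Phi_{s,t}(x(s))$ for a smooth map $\Phi_{s,t}$. We begin by constructing the limits of these random maps.

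Group the players into *levels* $B_1,\dots,B_L$ by the growth exponent of $\tau_i$, fastest first. Let $T_\ell$ be the relaxation time of one member of $B_\ell$. For $i\in B_\ell$, put $\rho_i=\lim T_\ell/\tau_i$.

A sequence of durations has *depth* $(\ell,\sigma)$ if $\ell$ is the first level for which the ratio of the duration to $T_\ell$ has a finite limit, and $\sigma$ is that limit. If every ratio tends to infinity, the depth is $(L+1,0)$.

Set $\Pi_0=\mathrm{id}$. Suppose we have built $\Pi_{\ell-1}$, which replaces the strategies of levels below $\ell$ by a function of the remaining strategies. Put $\Psi_{\ell,0}=\Pi_{\ell-1}$. For $i\in B_\ell$, let $(\ell_i,\sigma_i)$ be the depth of $k_i$, and define
$$R_i=\Psi_{\ell_i,\sigma_i},\qquad G_i=\nabla_i(f_i\circ R_i).$$
Because $k_i=o(T_\ell)$, either $\ell_i<\ell$ or $(\ell_i,\sigma_i)=(\ell,0)$, so $R_i$ is already defined. It describes how the others respond during one commitment of player $i$. Holding the slower levels fixed, consider
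$$\dot x_i=\rho_i\,G_i(\Pi_{\ell-1}(x)),\qquad i\in B_\ell. \tag{1}$$
Let $\Psi_{\ell,\sigma}(x)$ be the result of running (1) from $x$ for time $\sigma$ and then applying $\Pi_{\ell-1}$. Let $\Pi_\ell=\lim_{\sigma\to\infty}\Psi_{\ell,\sigma}$.

**Definition 3.1 (Stability).** The game is *stable* under the given schedules if, for every level and every value of the slower strategies, (1) has a rest point with Hurwitz Jacobian that attracts all solutions.

This is the usual hypothesis of multi-timescale stochastic approximation [5], with linear stability added. Proposition 4.3 gives a sufficient condition. We assume stability for the rest of this section. Then $\Psi_{L+1,0}:=\Pi_L$ is a constant $x^*$, and every $\Psi_{\ell,\sigma}$ fixes $x^*$.

### 3.1 Convergence Analysis

**Lemma 3.2.** *$\Pi_\ell$ is smooth, and $\Psi_{\ell,\sigma}\to\Pi_\ell$ smoothly as $\sigma\to\infty$.*

*Proof.* We use induction on $\ell$. By the implicit function theorem, the rest point of (1) is smooth in the slower strategies $v$. The displacement $e$ from it satisfies $\dot e=F(e,v)$, with $F(0,v)=0$.

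Fix $v_0$. In a suitable inner product, $\partial_eF$ has uniformly negative definite symmetric part near $(0,v_0)$, so $e$ decays exponentially there. Each derivative of $e$ in the initial data solves a linear equation with matrix $\partial_eF$. Each of its forcing terms either contains a lower derivative of $e$ or is a pure $v$-derivative of $F$, which is $O(|e|)$. By induction on the order, all derivatives decay exponentially. Finally, every initial point with $v=v_0$ has a neighborhood that enters this region at a common finite time. ∎

Fix a ball $K$ and an integer $m>d$, and let $\|\cdot\|$ be the norm of the Sobolev space $H^m(K)$. If $\|Z\|,\|Z'\|\le M$ and both maps send $K$ into a ball $K'$, then
$$\|g\circ Z\|\le C\|g\|_{C^m(K')},\qquad \|g\circ Z-g\circ Z'\|\le C\|g\|_{C^{m+1}(K')}\|Z-Z'\|. \tag{2}$$
For the first bound, note that each term of the chain rule has at most one derivative of $Z$ of order above $m/2$. The others are bounded by Sobolev embedding. The second bound follows by integrating $Dg$ along the segment from $Z'$ to $Z$, since $H^m(K)$ is an algebra.

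Consider interval $n$ of a Hi-C learner $i$. Let $H_n(z)$ be its payoff in the last stage if it plays $z_i$ throughout and the others begin the interval with means $z_{-i}$. *This function depends only on the other players' randomness.* Adding $\Delta$ in the coordinates of player $i$, define
$$\bar H_n(z)=\frac1{\delta_n}\mathbb E_\Delta\big[H_n(z+\delta_n\Delta)\Delta\big]=\mathbb E_\Delta\int_0^1\Delta\Delta^{\!\top}\nabla_iH_n(z+\theta\delta_n\Delta)\,d\theta. \tag{3}$$

For $s\le t_n$, view the $n$th increment of $x_i$ as a function of $x(s)$, and write it as $\alpha_n\bar H_n\circ\Phi_{s,t_n}+\nu_{s,n}$. Call $n$ *tame* if $\|H_n\circ(\Phi_{s,t_n}+\delta_n\Delta)\|\le M$ for every sign vector $\Delta$. For a gradient learner, $\bar H_n$ is $\nabla_if_i$ shifted by the others' current perturbations, $\nu_{s,n}=\alpha_n\omega_n$, and every $n$ is tame.

**Lemma 3.3.** *Almost surely, for all integers $M$ and $m>d$ and all balls $K$ of integer radius about the origin,*
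$$\max_I\Big\|\sum_{n\in I,\ n\text{ tame}}\nu_{s,n}\Big\|\to0\qquad(s\to\infty).$$
*Here $I$ ranges over runs of consecutive intervals of player $i$ inside $[s,s+M\tau_i(s)]$.*

*Proof.* Condition on the other players' randomness. Tameness of $n$ is determined before $\Delta_n$ and $\omega_n$ are drawn, so the partial sums form a martingale.

Set aside the terms containing $\omega_n$. The remaining increments have norm at most $c_n=C\alpha_n/\delta_n$. Over the stated range $\sum\alpha_n=O(1)$, so $\sum c_n^2=O(s^{-\eta})$ for some $\eta>0$. By Pinelis' inequality [15], a Hilbert-space martingale with such increments ever exceeds $r$ in norm with probability at most $2\exp(-r^2/(2\sum c_n^2))$.

The terms containing $\omega_n$ are constant functions with sub-Gaussian coordinates, and obey a bound of the same form. All these bounds are summable in $s$, so the Borel–Cantelli lemma applies. ∎

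A *window* is a sequence of pairs $s\le t$ with $s\to\infty$ and $t-s=o(s)$, along which all ratios $(t-s)/k_i(s)$ and $(t-s)/\tau_i(s)$ converge in $[0,\infty]$. The last condition always holds along a subsequence. Convergence along every window therefore yields uniform estimates, a fact we use freely.

**Theorem 3.4.** *Suppose the game is stable. Almost surely, $\Phi_{s,t}\to\Psi_{\ell,\sigma}$ smoothly along every window whose length has depth $(\ell,\sigma)$.*

*Proof.* Work on the event that Lemma 3.3 holds and $|\omega_n|=O(\log n)$ for each player. The *rank* of a window is the number of its $2N$ ratios that tend to infinity. We use induction on the rank. For rank zero, the argument below makes no use of the induction hypothesis.

Assume $t>s$. Call the levels below $\ell$ *fast* and the others *slow*, and write $\Pi=\Pi_{\ell-1}$. Fix $K$ and $m$. For $s\le u\le t$, put
$$Z_u=\Phi_{s,u},\qquad Y_u=\Psi_{\ell,\,\sigma(u-s)/(t-s)}.$$
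Call $u$ *good* if $\|Z_u-Y_u\|\le1$. At good stages these maps have bounded norm. Choose a ball $K'$ that contains $K$ and a unit neighborhood of their ranges. All $o(1)$ terms below are uniform in $u$.

*Step 1: the fast players.* Let $\ell>1$. For fixed $A$, subwindows with lengths between $AT_{\ell-1}$ and $3AT_{\ell-1}$ have smaller rank. Their maps therefore approach the family $\Psi_{\ell-1,\sigma'}$ with $A\le\sigma'\le3A$. By Lemma 3.2, this family is close to $\Pi$ when $A$ is large. Letting $A$ grow slowly gives positive integers $v=o(t-s)$ such that
$$\|\Phi_{u,u'}-\Pi\|_{C^m(K')}=o(1)\quad\text{for } s\le u\le u'\le t,\ \ v\le u'-u\le2v. \tag{4}$$
In particular, $\|Z_u-Y_u\|=o(1)$ for $s+v\le u\le s+2v$. If $\ell=1$, take $v=0$.

*Step 2: the drift of a slow player.* Suppose $i$ is slow and $(t-s)/k_i\to\infty$. Its commitment intervals form windows of smaller rank, so their maps converge smoothly to $R_i$. The function $H_n$ is $f_i$ composed with such a map, up to translations by perturbations that tend to zero. Hence $H_n\to f_i\circ R_i$, and (3) gives
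$$\bar H_n\to G_i\quad\text{smoothly, uniformly over intervals inside }[s,t]. \tag{5}$$
For a gradient learner (5) is immediate, since $R_i=\mathrm{id}$.

*Step 3: comparison.* Let $u\ge s+2v$, and suppose all stages in $[s+v,u)$ are good. We claim that for each slow player $i$,
$$Z^i_u-Z^i_{s+v}=\sum_n\alpha_n\,G_i\circ Z_{t_n}+o(1),\qquad Y^i_u-Y^i_{s+v}=\sum_n\alpha_n\,G_i\circ Y_{t_n}+o(1), \tag{6}$$
where the sums run over its intervals inside $[s+v,u)$.

By (2), any single update made at a good stage has norm $o(1)$. If $(t-s)/k_i$ is bounded, there are boundedly many updates and $t-s=o(\tau_i)$. Every term in (6) is then $o(1)$.

Otherwise, discard the at most one update whose interval began before $s+v$. By Step 2 and (2), the remaining intervals are tame for a fixed $M$. Since $i$ is slow, $t-s=O(\tau_i)$ and $\sum\alpha_n=O(1)$. The first identity now follows from Lemma 3.3 and (5). For $i\in B_\ell$, the second is a Riemann sum for (1), because $\alpha_n=(\rho_i\sigma+o(1))k_n/(t-s)$. For slower players, $Y^i$ is constant and $\sum\alpha_n\to0$. This proves (6).

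Let $E(u)$ be the largest norm of the slow coordinates of $Z_{u'}-Y_{u'}$ over $s+v\le u'\le u$. Subtract the identities in (6), and use (2) and $\alpha_n\le Ck_n/(t-s)$. This gives
$$E(u)\le o(1)+\frac{C}{t-s}\sum_{s+v\le u'<u}E(u').$$
Gronwall's inequality yields $E(u)=o(1)$. If $\ell=1$, this controls every coordinate. If $\ell>1$, we use (4) and the fact that $\Pi$ depends only on slow coordinates:
$$Z_u=\Pi\circ Z_{u-v}+o(1)=\Pi\circ Y_{u-v}+o(1)=Y_u+o(1).$$
So $u$ is good once $s$ is large, and induction on $u$ gives $\|Z_t-Y_t\|\to0$. As $K$ and $m$ were arbitrary, Sobolev embedding gives smooth convergence. ∎

**Corollary 3.5.** *In a stable game, almost surely either $|x(t)|\to\infty$ or $x(t)\to x^*$.*

*Proof.* Suppose play returns infinitely often to a ball $K$ centered at $x^*$. Choose integers $W(s)=o(s)$ with $W/T_L\to\infty$. Then $\Phi_{s,s+W(s)}\to x^*$ uniformly on $K$. Starting from a late visit, the endpoints of successive such blocks stay in $K$ and tend to $x^*$. So do the intermediate stages, because every $\Psi_{\ell,\sigma}$ fixes $x^*$. ∎

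### 3.2 Choosing the Commitment Schedule

Consider the Cournot duopoly of [12], with $f_i=x_i(49-x_1-x_2)$. Suppose $\lambda_{21}=0$, and write $\lambda=\lambda_{12}$. The map $R_1$ runs player 2's gradient flow for time $\lambda$, replacing $x_2$ by
$$e^{-2\lambda}x_2+(1-e^{-2\lambda})(49-x_1)/2.$$
On player 2's best-response line, $G_1=\tfrac12\big(49-(2+e^{-2\lambda})x_1\big)$. The game is stable, and
$$x_1^*=\frac{49}{2+e^{-2\lambda}},\qquad x_2^*=\frac{49-x_1^*}{2}.$$
The limit is Nash exactly when $\lambda=0$, and Stackelberg exactly when $\lambda=\infty$. Every intermediate degree of leadership also occurs.

One might let the players negotiate by choosing their schedules freely. This has an equilibrium only if they have a favorite outcome in common.

**Proposition 3.6.** *Let a strongly monotone two-player game be stable under all Hi-C schedules with $k_i\to\infty$, and let $\mathcal C$ be the set of resulting limits. A pair of such schedules is an equilibrium, with payoffs $f_i(x^*)$, if and only if $x^*$ maximizes both $f_1$ and $f_2$ over $\mathcal C$.*

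*Proof.* If $\lambda_{12}=\lambda_{21}=0$, the limit is Nash. If $\lambda_{ij}>0$, then $j$ is faster and $R_i$ is its gradient flow for time $\lambda_{ij}$. So the limit depends only on $(\lambda_{12},\lambda_{21})$.

Player 1 obtains $\lambda_{12}=\lambda$ by taking $k_1\sim\lambda\tau_2$, and $\lambda_{21}=\lambda$ by taking $\tau_1\sim k_2/\lambda$. Slightly changing the exponent gives $\lambda=\infty$, and copying player 2 gives Nash. The remaining exponents can be chosen to satisfy Assumption 2.1. Thus either player can select any point of $\mathcal C$. ∎

In the duopoly each player's unique favorite is to lead fully, so no pair of schedules is an equilibrium. We now turn to negotiation between agents of comparable patience.

## 4 Role Negotiation

Each player has its own Hi-C schedule for leading and its own gradient schedule for following. Both are indexed by the current stage, with their random variables drawn in advance. Negotiation proceeds in epochs $s_n\le t<s_{n+1}$.

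> **Algorithm 1** (the negotiation of [12], for player $i$). In epoch $n$:
> 1. Draw a uniform sign $\epsilon^i_n$. Lead with probability $\sin^2(w^i_n+\kappa_n\epsilon^i_n)$, and otherwise follow.
> 2. Project $x_i$ onto a fixed ball, then run the chosen learner for the epoch.
> 3. Set $w^i_{n+1}=w^i_n+(\beta_n/\kappa_n)\,\hat u^i_n\epsilon^i_n$, where $\hat u^i_n$ is the average of $f_i$ over the epoch.

The projection replaces the assumption in [12] that strategies stay bounded. Without it, our results hold almost surely on the event that they do stay bounded. On that event, the run coincides with a projected run of some integer radius.

**Assumption 4.1.** **(I)** For $i\ne j$, $\lambda_{ij}=\infty$ when $i$ leads and $j$ follows, and $\lambda_{ij}=0$ when both lead. **(II)** The game is stable for every set $S$ of leaders.

Condition (I) holds for an open set of exponents. The leaders need not be synchronized or learn on the same timescale.

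**Assumption 4.2.** $\beta_n=\beta_1n^{-a}$ and $\kappa_n=\kappa_1n^{-b}$, with $0<b<a-\frac12$ and $a\le1$. Also $s_n=n^q$, for an integer $q$ large enough that every relaxation time satisfies $\tau(s_n)=O((s_{n+1}-s_n)/n)$.

Such a $q$ always exists. Assumptions 4.1(I) and 4.2 are in force for the rest of the paper. We call a game *admissible* if it satisfies 4.1(II).

**Proposition 4.3.** *A strongly monotone game whose leaders' games are all strongly monotone is admissible. Its limit for each $S$ is the Stackelberg equilibrium with leaders $S$.*

*Proof.* The followers occupy the fastest levels and have $G_j=\nabla_jf_j$. Consider a follower level $\ell$, and take $x,x'$ in the range of $\Pi_{\ell-1}$ with the same slower strategies. The faster players' gradients vanish at both points. Only the terms of level $\ell$ therefore remain in the monotonicity inequality.

The field of that level is thus strongly monotone, and has a unique zero $\bar x$. The quantity $\sum_{i\in B_\ell}\rho_i^{-1}|x_i-\bar x_i|^2$ decays exponentially along (1), which gives stability. After the last follower level, the map $\Pi_\ell$ is $x\mapsto(x_S,r_S(x_S))$, and this is $R_i$ for every leader. Now repeat the argument in the leaders' game. ∎

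### 4.1 The Role Game

In an admissible game, let $x^S$ be the limit when $S$ leads. The *role game* has payoffs $u_i(S)=f_i(x^S)$. We call it *generic* if no payoff is zero and no player is indifferent between its two roles at any pure assignment of the others.

**Lemma 4.4.** *Every role game satisfies $u(\emptyset)=u([N])$ and $u_i(\{i\})\ge u_i(\emptyset)$ for all $i$.*

*Proof.* By induction on $\ell$, a point at which $G_j=0$ throughout the first $\ell$ levels is fixed by $\Pi_\ell$. For both $S=\emptyset$ and $S=[N]$ we have $G_j=\nabla_jf_j$ for all $j$, so $x^\emptyset=x^{[N]}$. For $S=\{i\}$, the point $x^\emptyset$ is fixed by $\Pi_{L-1}=R_i$. The last level is gradient ascent on $f_i\circ\Pi_{L-1}$, and it carries $x^\emptyset$ to $x^{\{i\}}$. ∎

Write $p^i=\sin^2w^i$, and extend functions of $S$ multilinearly to $p$. Let $A_i(p)$ be player $i$'s expected gain from leading rather than following, and put
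$$h^i(w)=\sin(2w^i)\,A_i(p),\qquad \gamma_n=\beta_n/\kappa_n .$$

**Lemma 4.5.** *Let the game be admissible with a generic role game. Conditionally on almost every realization of the underlying learners' signs and noise, for all large $n$,*
$$w_{n+1}=w_n+\beta_n\big(h_n(w_n)+e_n\big)+\gamma_n\xi_{n+1}. \tag{7}$$
*The maps $h_n$ are deterministic and converge to $h$ in $C^1$. The errors $e_n$ are adapted, with $|e_n|\le C/n$. The $\xi_{n+1}$ are uniformly bounded martingale differences with conditional covariance at least $cI$, where $c>0$.*

*Proof.* Fix $S$ and a ball $K$ about $x^S$ that contains the origin and all projected strategies. By Lemma 3.2 and Theorem 3.4, there is a constant $A$ such that late windows of length $\lceil AT_L\rceil$ map $K$ into itself with Lipschitz constant at most $1/2$. All shorter late windows are uniformly bounded in $C^1(K)$.

So trajectories from $K$ stay bounded, and the distance between two of them decays geometrically on the timescale $T_L$. By Theorem 3.4, their average distance from $x^S$ over an epoch tends to zero. The epoch payoff $\hat u_n(S,z)$ from a starting point $z\in K$ therefore satisfies
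$$\hat u_n(S,0)\to u(S),\qquad |\hat u_n(S,z)-\hat u_n(S,0)|\le C/n .$$

Given the past, the players lead independently, with probabilities $\frac12(1-\cos2w^j\cos2\kappa_n)$. Moreover,
$$\kappa_n^{-1}\,\mathbb E\big[\epsilon_n^i\mathbf 1\{i\text{ leads}\}\big]=\sin(2w^i)\,\frac{\sin2\kappa_n}{2\kappa_n},$$
and the corresponding expression for following has the opposite sign. Let $\beta_nh_n$ be the mean increment computed from the table $\hat u_n(\cdot,0)$. The claims about $h_n$ and $e_n$ follow.

Flipping one sign changes the law of $S$ by $O(\kappa_n)$. Hence the variables $\hat u^i_n\epsilon^i_n$ have means and cross moments of order $\kappa_n$. Their squares are bounded away from zero, which gives the covariance bound. ∎

Since $\sum\gamma_n^2<\infty$, the series $\sum\gamma_n\xi_{n+1}$ converges almost surely. We may therefore apply the following standard facts to $w_n$ modulo $\pi$ [4, Proposition 4.1, Theorem 5.7, Corollary 6.6]:

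- The limit set is connected and invariant under $\dot w=h(w)$.
- If there are finitely many rest points, and some continuous function strictly increases along all other orbits, then $w_n$ converges to a rest point.

Let $S_m$ be the set of leaders in epoch $m$. The martingale strong law also gives, for any function $\varphi$ of the roles,
$$\frac1{s_n}\sum_{m<n}(s_{m+1}-s_m)\big(\varphi(S_m)-\varphi(p_m)\big)\to0\quad\text{a.s.} \tag{8}$$

It remains to exclude unstable rest points. We have no rate for $h_n\to h$, so the bias may far exceed the noise. We cancel it by comparing two copies of the process.

**Lemma 4.6.** *Let $z$ be a rest point of $h$. Suppose $J=Dh(z)$ has an eigenvalue with positive real part and none with zero real part. Then $\mathbb P(w_n\to z)=0$ in (7).*

*Proof.* Take Lyapunov forms $Q_+$ and $Q_-$ on the unstable and stable subspaces of $J$. A combination $Q=M_+Q_+-M_-Q_-$ with $M_+\gg M_-\gg1$ satisfies $J^\top Q+QJ\succeq3I$. It also satisfies $\mathbb E\,Q(\zeta)\ge1$ whenever $\zeta$ is the difference of two independent noise terms of the kind in (7). Fix a ball $B$ about $z$ on which $Dh_m^\top Q+Q\,Dh_m\succeq2I$ for all large $m$.

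Suppose $\mathbb P(w_n\to z)>0$. By Lévy's zero–one law, there are arbitrarily large $n$ and histories up to $n$ after which the process stays in $B$ and converges to $z$ with probability arbitrarily near one. Continue such a history twice, independently. While both copies stay in $B$, their difference satisfies
$$D_{m+1}=\bar D_m+\gamma_m\zeta_{m+1},\qquad \bar D_m=(I+\beta_mJ_m)D_m+O(\beta_m/m),\qquad D_n=0,$$
where $J_m$ is an average of $Dh_m$ over a segment in $B$. After either copy leaves $B$, define $D_m$ by the same recursion with $J_m=J$.

For large $m$ we have $Q(\bar D_m)\ge Q(D_m)+\beta_m|D_m|^2-\gamma_m^2/4$, because $\beta_m/m^2=o(\gamma_m^2)$. The remainder $Q(D_{m+1})-Q(\bar D_m)$ has conditional mean at least $\gamma_m^2$, and size $O(\gamma_m|D_m|+\gamma_m^2)$. Put $V_m=e^{-\theta Q(D_m)}$. Hoeffding's lemma gives
$$\mathbb E[V_{m+1}\mid\text{past}]\le V_m\exp\!\Big(-\theta\beta_m|D_m|^2-\tfrac34\theta\gamma_m^2+C_1\theta^2\gamma_m^2\big(|D_m|^2+\gamma_m^2\big)\Big).$$

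Choose $\theta=\kappa_n^2/(C_1\beta_n)$. Since $\beta_m/\kappa_m^2$ decreases, $C_1\theta\gamma_m^2\le\beta_m$ for all $m\ge n$. The exponent is then at most $-\theta\gamma_m^2/2$. Also $\theta\sum_{m\ge n}\gamma_m^2\ge c'n\beta_n\ge c'\beta_1$, with $c'>0$ independent of $n$. As $V_m\to1$ whenever $D_m\to0$, Fatou's lemma gives
$$\mathbb P(D_m\to0)\le e^{-c'\beta_1/2}<1 .$$
But both copies stay in $B$ and converge to $z$ with probability arbitrarily near one. This is a contradiction. ∎

### 4.2 Two Players

**Theorem 4.7.** *Consider an admissible two-player game with a generic role game. Almost surely:*

1. *The role probabilities $p_n$ converge to a pure equilibrium $S^*$ of the role game.*
2. *$\frac1T\sum_{t\le T}|x(t)-x^{S^*}|\to0$, and average payoffs converge to $u(S^*)$.*
3. *If at least one of $x^{\{1\}},x^{\{2\}}$ is strictly better than $x^\emptyset$ for both players, then $S^*$ has a single leader and $x^{S^*}$ is such an outcome. Otherwise both players lead, and $x^{S^*}$ is the Nash outcome $x^\emptyset$.*

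*Proof.* Along $\dot w=h(w)$ we have $\dot p^i=4p^i(1-p^i)A_i$. Each $A_i$ is affine in the other player's probability. By Lemma 4.4 and genericity, $A_i(0)>0$ and $A_i(1)\ne0$. There are two cases.

- *Some $A_i(1)$ is positive,* say for $i=1$. Then $A_1>0$ on $[0,1]$, and the only rest points are the corners. For large $M$, the function $Mp^1+p^2A_2(p^1)$ strictly increases along all other orbits.
- *Both are negative.* Then $A_1=b_1(\bar p^2-p^2)$ and $A_2=b_2(\bar p^1-p^1)$, with $b_i>0$ and $\bar p$ interior. The rest points are the corners and $\bar p$. The function $-(p^1-\bar p^1)(p^2-\bar p^2)$ strictly increases along all other orbits.

In both cases $w_n$ converges to a rest point.

At $\bar p$, the matrix $Dh$ has zero diagonal and off-diagonal entries with positive product, so it is a saddle. At a corner, $Dh$ is diagonal with nonzero entries $2\cos(2w^i)A_i$. Both entries are negative exactly when the corner is an equilibrium of the role game. Lemma 4.6 now gives part 1.

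By (8), epochs with $S_n\ne S^*$ occupy a vanishing fraction of the stages. Part 2 then follows from the estimates in the proof of Lemma 4.5.

Finally, by Lemma 4.4, $\emptyset$ is not an equilibrium. The set $\{i\}$ is one exactly when the other player $j$ has $u_j(\{i\})>u_j(\emptyset)$. The set $\{1,2\}$ is one exactly when this fails for both choices of $i$. Since $u_i(\{i\})>u_i(\emptyset)$, part 3 follows. ∎

In the Cournot example, a follower earns about $150$ and a Nash player about $267$. Negotiation therefore ends with both agents leading, and play concentrates at the Nash equilibrium.

### 4.3 Three or More Players

For two players, the constraints of Lemma 4.4 rule out cycles. We now show that there are no further constraints.

**Theorem 4.8.** *Let $u:2^{[N]}\to\mathbb R^N$ satisfy $u(\emptyset)=u([N])$ and $u_i(\{i\})>u_i(\emptyset)$ for all $i$. Then $u$ is the role game of an admissible, strongly monotone quadratic game.*

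*Proof.* For a player $i$ and a nonempty set $F=\{j_1,\dots,j_k\}$ of other players, let
$$\chi_{i,F}(S)=\mathbf 1\{i\in S,\ F\cap S=\emptyset\}.$$
We first build a game whose role payoffs are multiples of $\chi_{i,F}$. Give player $i$ a scalar $y_0$, and give player $j_r$ a scalar $y_r$. For a parameter $\theta>0$, the payoffs are as follows:

- Player $i$ receives $-y_0^2/2+2^k\theta y_k$.
- Player $j_r$ receives $-(y_r-y_{r-1}/2)^2/2$.
- Every player $m\ne i$ also receives $c_my_0/\theta$, with $c_m$ arbitrary.

The gradient field has Jacobian $-I$ plus a shift with weights $1/2$, so the game is strongly monotone. A follower's response is $y_0=0$ or $y_r=y_{r-1}/2$. After substituting these responses, the leaders' Jacobian is again $-I$ plus a shift, with weights at most $1/2$. So Proposition 4.3 applies.

No variable responds to a later one, so $y_r=y_{r-1}/2$ in every equilibrium. A leading player $i$ sees $y_k$ respond to $y_0$ exactly when all of $F$ follows. Hence $y_0=\theta\chi_{i,F}(S)$. Player $i$ earns $\frac12\theta^2\chi_{i,F}$, and each other player $m$ earns $c_m\chi_{i,F}$.

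Now add one such game for every pair $(i,F)$, on disjoint variables. Monotonicity is preserved and role payoffs add. Subtracting constants, assume $u(\emptyset)=0$. Choose positive parameters with $\sum_F\theta_{m,F}^2/2=u_m(\{m\})$ for each $m$. The remainder
$$u_m-\sum_F\tfrac12\theta_{m,F}^2\chi_{m,F}$$
then vanishes at $\emptyset$, $\{m\}$ and $[N]$.

Any other set $S_0$ contains some $i\ne m$ and has a nonempty complement. By inclusion–exclusion,
$$\mathbf 1\{S=S_0\}=\sum_{B\subseteq S_0\setminus\{i\}}(-1)^{|B|}\chi_{i,\,S_0^c\cup B}(S).$$
So the remainder is a linear combination of the $\chi_{i,F}$ with $i\ne m$, and the free coefficients $c_m$ realize it. ∎

**Corollary 4.9.** *Every two-action game of $N-1$ players is obtained from an $N$-player role game by deleting one strictly dominated action. Deciding whether the role game of an admissible quadratic game has a pure equilibrium is NP-hard.*

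*Proof.* For the first claim, take $u_1(S)=\mathbf 1\{1\in S\}-\mathbf 1\{2\in S\}$, so that leading is strictly dominant for player 1. The others' payoffs on sets containing player 1 can be prescribed freely. Their payoffs on the remaining sets can then be chosen to satisfy Theorem 4.8.

For the second, take a loopless directed graph on $[N]$. For each ordered pair $(i,j)$, use the construction with $F=\{j\}$ and $\theta=1$. Set $c_j=N$ if $i\to j$ is an arc and $c_j=-1/2$ otherwise, with all other coefficients zero. If $r$ leaders have an arc to $j$, its gain from leading is $(N-1-r)/2-Nr$. This is positive for $r=0$ and negative otherwise. The pure equilibria are therefore the kernels of the graph, and deciding whether a kernel exists is NP-complete [8]. ∎

**Theorem 4.10.** *There is an admissible, strongly monotone, three-player quadratic game in which the role probabilities almost surely fail to converge. If $\beta_n=\beta_1/n$, the vector of time-averaged payoffs also almost surely fails to converge.*

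*Proof.* Apply Theorem 4.8 to the following form of Jordan's game [11], with indices modulo 3:
$$u_i(S)=1+\mathbf 1\{\text{players } i\text{ and }i-1\text{ have different roles}\}.$$
This role game is generic. With $c_i=\cos2w^i$, the limiting dynamics and payoffs are
$$\dot c_i=-2(1-c_i^2)\,c_{i-1},\qquad u_i(p)=\tfrac12(3-c_ic_{i-1}).$$

The rest points are the corners and $c=0$. At a corner, $Dh$ is diagonal with entries $2c_ic_{i-1}$. Their product is $8$, so at least one is positive. At $c=0$ the eigenvalues are $-2$ and $1\pm\mathrm i\sqrt3$. Lemma 4.6 thus excludes every rest point. Since the increments of $w_n$ vanish, convergence of $p_n$ would force $w_n$ to converge to a rest point. This proves the first claim.

Now let $\beta_n=\beta_1/n$, and suppose average payoffs converge to $\bar u$. Fix $\eta>0$. By (8), the average of $u(p_m)$ over $n\le m\le(1+\eta)n$, weighted by epoch length, tends to $\bar u$. Over that range, (7) shows that $w_m$ moves by at most $C\eta+o(1)$. Letting $\eta\to0$ gives $u(p_n)\to\bar u$.

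The three products $c_ic_{i-1}$ are therefore constant on the limit set. Consider an orbit in that set. If $c_1c_2c_3\ne0$, the products determine each $c_i^2$, so the orbit is a rest point. Otherwise $c_1c_2c_3$ vanishes identically. Orbits are analytic, so some $c_i$ vanishes identically, and the equations then force $c=0$.

The limit set is thus a connected set of rest points, and hence a single one. This has probability zero by Lemma 4.6. ∎

## 5 Discussion

The two-player result depends on a simple fact: a lone leader can always keep the Nash outcome. Both players therefore want to leave the state in which both follow, and this breaks the only possible cycle. With a third player, negotiation can reproduce any two-action conflict between the other two. Changing the algorithm cannot restore stable roles, since in the game of Theorem 4.10 every assignment leaves someone wanting to switch.

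**Future work.** Our results assume smooth payoffs, global stability under fixed roles, and decreasing step sizes. The convergence theorem excludes ties, and with them common-payoff games. Two-player games in which simultaneous play cycles, or in which the limit depends on the starting point, remain open. Divergence of average payoffs is proved only for harmonic negotiation steps. As in [12], the players share the epochs and step sizes of the negotiation, although their underlying schedules may differ.

## 6 Related Work

**Hierarchical play and role assignment.** The closest work is Loftin et al. [12], who introduced Hi-C, the negotiation, and its limiting differential equation. They assumed that role payoffs are asymptotically independent of the state, and did not prove convergence to fixed roles. The two-player role game and the Pareto criterion in Theorem 4.7 are due to Hamilton and Slutsky [10], for fully informed players. Our contribution there is that uncoupled learners generate this game and almost surely reach one of its pure equilibria. We know of no earlier characterization like Theorem 4.8.

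**Timescales in multi-agent learning.** Zrnic et al. [18] showed that update frequencies determine the order of play, in a model where one player selects them. Ratto et al. [17] showed that two scalar extremum-seeking players approach a Stackelberg rather than a Nash equilibrium under a suitable scaling of parameters. Synchronous one-measurement learners converge to Nash equilibrium in strictly monotone games [7]. Theorem 3.4 treats these regimes together and includes the transition between them. Light and Wang [13] obtain conjectural-variations outcomes through correlated experimentation, whereas our perturbations are independent. Ashkenazi-Golan et al. [1] study the strategic choice of learning rates in pricing.

**Stochastic approximation and cycling.** Our analysis builds on the multi-timescale method [5] and on Benaïm's limit-set theory [4]. Lemma 4.6 follows the line of Pemantle [14] and Brandière and Duflo [6]; see [2] for another non-autonomous version. The cycling game in Theorem 4.10 is Jordan's [11], and Gaunersdorfer and Hofbauer [9] studied its non-convergent time averages under deterministic dynamics.

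## 7 Conclusion

In stable games without ties, two comparably patient learners can settle their roles from their own payoffs, and they form a hierarchy exactly when one exists that benefits both. With three or more learners, the payoffs attached to roles are almost unrestricted, and neither roles nor average payoffs need converge.
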